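# One Sign Test Shows That Ascent Fails to Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent-ascent unlearning can leave a model further from the retrained solution than it started. Mavrothalassitis, Puigdemont, Levi and Cevher proved this for a model of ridge-regularized logistic regression by solving three optimization problems with the Lambert function. We show that none of the three has to be solved: it suffices to evaluate the pretraining derivative at the other two solutions and read off its sign. This recovers their divergence result on its whole range, shows that the range is exact, and applies to every differentiable convex loss with negative derivative, including the logistic loss itself. The same test handles correlations across two dimensions, where it replaces a Gauss–Seidel iteration and six Lambert-function bounds, and removes two of the four threshold conditions.

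## 1 Introduction

An unlearning algorithm receives a model pretrained on a dataset $\mathcal D$ and a forget set $\mathcal F\subset\mathcal D$. Its target is the *oracle*, the model trained only on the retain set $\mathcal R=\mathcal D\setminus\mathcal F$. Descent-ascent (DA) methods try to reach this target by lowering the loss on $\mathcal R$ while raising it on $\mathcal F$.

Mavrothalassitis et al. [1] showed that this strategy can be harmful when the two sets are correlated. Their central theorem is the divergence lemma [1, Lemma 3]: for a range of forget set sizes, the DA solution and the oracle lie on opposite sides of the pretrained model. Their proof derives closed forms for all three solutions, determines the relevant branches of the Lambert function, and compares its arguments.

We use one fact instead: *the derivative of the pretraining objective is strictly increasing*. Its sign at a point therefore tells us on which side of the pretrained model that point lies.

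Our contributions are the following:

1. We prove the divergence lemma from a single identity, for a general loss and as an equivalence (Lemma 1).
2. We obtain the accompanying distance estimates directly from stationarity (Lemma 2).
3. We prove the two-dimensional extension by the same sign test, on a range containing the one established in [1] (Lemma 3).
4. We settle the remaining two-dimensional case, which the statements of [1] include but their proofs do not cover (Lemma 4).

**Notation:** We write $r=|\mathcal R|\ge1$, $f=|\mathcal F|\ge1$ and $n=r+f$. A *signed sample* $\mathbf z$ is a feature vector multiplied by its label in $\{-1,1\}$. The $j$-th unit vector is $\mathbf e_j$, and $\operatorname{sgn}0=0$. The principal Lambert function $W$ appears only in comparisons with [1].

## 2 Related Work

**Theory of ascent-based unlearning:** The model, the divergence statement and its thresholds are due to [1], whose proof is the only earlier one we know. In two dimensions we also borrow their change of coordinates and their idea of ordering the two margins to decouple the stationarity equations. Later analyses concern other settings. Zhao et al. [2] compute the gap between DA and retraining for linear regression. Dolgova and Stich [3] show that the damage from ascent concentrates near the forget set. On the positive side, Melamed et al. [4] give guarantees for a single ascent step under a different success criterion.

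**Comparative statics:** Ordering optimizers without computing them is a classical technique [5]. Our sign test is an elementary instance of the first-order approach of Edlin and Shannon [6], and we claim no novelty for the principle. No result from these works is needed below.

## 3 The Pretraining Derivative Orders the Solutions

Fix $\lambda>0$ and a differentiable convex loss $\ell:\mathbb R\to\mathbb R$ with $\ell'<0$. Let $E_S(\mathbf w)=|S|^{-1}\sum_{\mathbf z\in S}\ell(\langle\mathbf w,\mathbf z\rangle)$. The three objectives are

$$
\mathcal L_{\mathcal D}=E_{\mathcal D}+\tfrac\lambda2\|\mathbf w\|^2,\qquad
\mathcal L_{\mathcal R}=E_{\mathcal R}+\tfrac\lambda2\|\mathbf w\|^2,\qquad
\mathcal L_{\rm DA}=E_{\mathcal R}-E_{\mathcal F}+\tfrac\lambda2\|\mathbf w\|^2 .
$$

The setting of [1] is $\ell(t)=e^{-t}$. The first two objectives are strongly convex, with minimizers $\mathbf w^{\mathcal D}$ and $\mathbf w^{\mathcal R}$. Statements about $\mathbf w^{\rm DA}$ hold for **every** stationary point of the third.

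The function $\phi=-\ell'$ is positive and nonincreasing. Hence

$$
G_a(t)=\lambda t-a\,\phi(t)\quad\text{is strictly increasing in }t\text{ whenever }a\ge0. \tag{1}
$$

### 3.1 Correlations Along One Axis

**Assumption 1.** Every signed sample either equals $\mathbf e_j$ or vanishes in coordinate $j$. Exactly $m\ge1$ retain samples and $\alpha m$ forget samples equal $\mathbf e_j$.

This is the orthogonal-axes model of [1, Assumptions 1 and 2], imposed only on the coordinate under study. Define

$$
\alpha_0=\frac{f^2}{r(n+f)}<\frac fr .
$$

**Lemma 1 (Divergence).** *Under Assumption 1,*

$$
\operatorname{sgn}\big(w_j^{\mathcal R}-w_j^{\mathcal D}\big)=\operatorname{sgn}(f/r-\alpha),\qquad
\operatorname{sgn}\big(w_j^{\rm DA}-w_j^{\mathcal D}\big)=\operatorname{sgn}(\alpha_0-\alpha).
$$

*In particular,*

$$
\big(w_j^{\rm DA}-w_j^{\mathcal D}\big)\big(w_j^{\mathcal D}-w_j^{\mathcal R}\big)\ge0
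\quad\Longleftrightarrow\quad \alpha_0\le\alpha\le f/r .
$$

For the exponential loss, the implication from right to left is [1, Lemma 3], with exactly the range obtained in its proof.

The proof is in App. C. Along the axis, the three objectives have derivatives $G_a$ for three weights $a$. At any zero $t$ of $G_a$, the pretraining derivative equals $(a-a_{\mathcal D})\phi(t)$. So $t$ lies to the right of the pretrained solution exactly when $a>a_{\mathcal D}$. Convexity of the DA objective plays no role, which is why no cases arise.

**Distances to the oracle:** The next lemma contains [1, Lemmas 4 and 5, Corollary 1]. It is proved in App. D.

**Lemma 2 (Distances).** *Let Assumption 1 hold and let $\ell(t)=e^{-t}$.*

*(a) We have $|w_j^{\mathcal D}-w_j^{\mathcal R}|\le|\ln((1+\alpha)r/n)|$.*

*(b) If $\alpha\ge f/r$, then $|w_j^{\mathcal R}-w_j^{\rm DA}|\ge w_j^{\mathcal R}=W(m/(\lambda r))$.*

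*(c) If $\lambda\to0$ and $\alpha\to f/r$, with $m/r$ and $f/r$ fixed, then the first distance tends to $0$ and the second to $\infty$.*

### 3.2 Correlations Across Two Axes

**Assumption 2.** On a fixed pair of coordinates, $m\ge1$ signed retain samples equal $\mathbf u=(1,\epsilon)$ and $\alpha m$ signed forget samples equal $\mathbf v=(\epsilon,1)$, where $\epsilon,\alpha>0$. These samples vanish elsewhere, and all other samples vanish on this pair.

Following [1], we compare the margins $x=\langle\mathbf w,\mathbf u\rangle$ and $y=\langle\mathbf w,\mathbf v\rangle$. Put

$$
\rho=\frac{2\epsilon}{1+\epsilon^2}\in(0,1],\qquad k=m(1+\epsilon^2),\qquad
\alpha_1=\rho\left(\frac nr\,\frac{\phi(x^{\mathcal R})}{\phi(y^{\mathcal R})}-1\right).
$$

**Lemma 3 (Divergence in Two Dimensions).** *Let Assumption 2 hold with $\alpha\le1$.*

*(a) If $\alpha\ge\alpha_0/\rho$, then $x^{\rm DA}\le x^{\mathcal D}$ and $y^{\rm DA}\le y^{\mathcal D}$.*

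*(b) If $\alpha\le\alpha_1$, then $x^{\mathcal D}\le x^{\mathcal R}$ and $y^{\mathcal D}\le y^{\mathcal R}$.*

The proof is in App. E. In [1, Lemma 9], $\alpha$ must be at least the maximum of two thresholds, the first of which is $\alpha_0/\rho$. In [1, Lemma 10], it must be at most the minimum of two thresholds. For the exponential loss,

$$
\alpha_1=\rho\Big(\frac nr\,e^{-(1-\rho)x^{\mathcal R}}-1\Big),\qquad x^{\mathcal R}=W\Big(\frac{k}{\lambda r}\Big), \tag{2}
$$

which is the second of these, displayed there for $m=1$. Thus one condition in each pair can be dropped.

**Larger forget sets:** Both proofs in [1] use $y^{\mathcal D}\le x^{\mathcal D}$, which is established there for $\alpha\le1$. Their statements omit this restriction, so we treat the remaining range in App. F. Lemmas 1–3 do not depend on that appendix.

**Lemma 4 (Large Forget Sets).** *Let Assumption 2 hold with $\alpha>1$, and let $\ell(t)=e^{-t}$.*

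*(a) Lemma 3(a) remains true.*

*(b) If $\alpha\le\alpha_1$, then $x^{\mathcal D}\le x^{\mathcal R}$.*

*(c) We have $y^{\mathcal D}\le y^{\mathcal R}$ if and only if $\alpha\le\alpha_*$, with $\alpha_*$ given in Eq. (7). This can fail even when both threshold conditions of [1, Lemma 10] hold.*

## 4 Conclusions

Along one axis, pretraining, retraining and DA put three different weights on the same loss. DA moves away from the oracle when the pretraining weight lies between the other two. Neither the exponential loss nor a formula for the solutions is needed to see this, and the same comparison works for two correlated directions.

## A Limitations

We keep the linear predictors, structured data and normalization of [1]. We do not revisit their separate results on random forget sets, their nonconvex example or their experiments. The range in Lemma 1 is exact, while the conditions in Lemma 3 are only sufficient.

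## B Discussion

**Q: Can early stopping help in the range of Lemma 1?**

**A:** Not in coordinate $j$, for the exponential loss and a step size $0<\eta\le1/(1+\lambda)$. In this range the weight $a_{\rm DA}$ of App. C lies in $[0,1]$, so $G_{a_{\rm DA}}$ has a unique zero $w_j^{\rm DA}\ge0$. On $[w_j^{\rm DA},\infty)$, the update $T(t)=t-\eta G_{a_{\rm DA}}(t)$ is nondecreasing, fixes the left endpoint and satisfies $T(t)\le t$. The iterates started at $w_j^{\mathcal D}$ are therefore nonincreasing. Since $w_j^{\mathcal R}\ge w_j^{\mathcal D}$, their distance to the oracle never decreases.

**Q: Assumption 1 of [1] also mentions blocks of coordinates. Are these covered?**

**A:** The proof in [1] treats blocks of one coordinate. If all signed samples of a block equal the indicator of the same $c$ coordinates, stationarity makes those coordinates equal. App. C then applies with $\phi(ct)$ in place of $\phi(t)$.

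For arbitrary supports within a block, the claim is false. Take the exponential loss, $\mathcal R=\{(1,1)\}$ and $\mathcal F=\{(1,0)\}$. The first coordinate has $\alpha=1\in[\alpha_0,f/r]$, and:

- The oracle satisfies $\lambda w_1=e^{-2w_1}$.
- Pretraining gives $2\lambda w_2=e^{-w_1-w_2}$ and $2\lambda w_1=e^{-w_1-w_2}+e^{-w_1}$. Thus $0<w_2<w_1$ and $\lambda w_1>e^{-2w_1}$, so $w_1^{\mathcal D}>w_1^{\mathcal R}>0$.
- DA gives $\lambda w_2=e^{-w_1-w_2}>0$ and $\lambda w_1=e^{-w_1}(e^{-w_2}-1)<0$.

The product in Lemma 1 is therefore negative. A DA local minimum exists for $\lambda\ge6$, because $\mathcal L_{\rm DA}$ vanishes at the origin and exceeds $\lambda/2-e>0$ on the unit circle.

## C Proof of Lemma 1

By Assumption 1, the $j$-th partial derivatives of the three objectives are $G_a(w_j)$, with respective weights

$$
a_{\mathcal D}=\frac{m(1+\alpha)}n,\qquad a_{\mathcal R}=\frac mr,\qquad a_{\rm DA}=\frac mr-\frac{\alpha m}f .
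$$

For any real $a$ and any zero $t$ of $G_a$,

$$
G_{a_{\mathcal D}}(t)=G_{a_{\mathcal D}}(t)-G_a(t)=(a-a_{\mathcal D})\,\phi(t).
$$

The function $G_{a_{\mathcal D}}$ is strictly increasing and vanishes at $w_j^{\mathcal D}$, and $\phi>0$. Hence $t-w_j^{\mathcal D}$ has the sign of $a-a_{\mathcal D}$. The lemma follows from

$$
a_{\mathcal R}-a_{\mathcal D}=\frac mn\Big(\frac fr-\alpha\Big),\qquad
a_{\rm DA}-a_{\mathcal D}=\frac{m(n+f)}{nf}\,(\alpha_0-\alpha).\qquad\blacksquare
$$

## D Proof of Lemma 2

We drop the index $j$. Stationarity reads $\lambda we^w=a$, so each solution has the sign of its weight.

**(a)** Taking logarithms and subtracting gives

$$
(w^{\mathcal D}-w^{\mathcal R})+(\ln w^{\mathcal D}-\ln w^{\mathcal R})=\ln\frac{(1+\alpha)r}{n}.
$$

The two brackets have the same sign, so the first is at most the right side in absolute value.

**(b)** Here $a_{\rm DA}\le0$, so $w^{\rm DA}\le0<w^{\mathcal R}$. The formula for $w^{\mathcal R}$ is the definition of $W$.

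**(c)** The first limit follows from (a). For the second, put $\Delta=w^{\mathcal R}-w^{\rm DA}$ and divide the two stationarity equations:

$$
(1-\Delta/w^{\mathcal R})\,e^{-\Delta}=1-\alpha r/f\longrightarrow0 .
$$

Since $w^{\mathcal R}\to\infty$, the left side cannot tend to zero along a subsequence on which $\Delta$ is bounded. Thus $|\Delta|\to\infty$. $\blacksquare$

## E Proof of Lemma 3

Taking inner products of the stationarity condition with $\mathbf u$ and $\mathbf v$ gives

$$
\lambda x=p\,\phi(x)+\rho q\,\phi(y),\qquad \lambda y=\rho p\,\phi(x)+q\,\phi(y), \tag{3}
$$

where $(p,q)$ is $(k/n,\alpha k/n)$ for $\mathcal D$, $(k/r,0)$ for $\mathcal R$, and $(k/r,-\alpha k/f)$ for DA. It follows that $\lambda(y-\rho x)=(1-\rho^2)q\,\phi(y)$, and so

$$
y^{\rm DA}\le\rho x^{\rm DA},\qquad y^{\mathcal R}=\rho x^{\mathcal R},\qquad y^{\mathcal D}\ge\rho x^{\mathcal D}. \tag{4}
$$

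Subtracting the equations in (3) gives

$$
\lambda(x-y)=(1-\rho)\big(p\,\phi(x)-q\,\phi(y)\big). \tag{5}
$$

Since $\alpha\le1$, all three problems have $p>0$ and $p\ge q$. If $x<y$, the left side of (5) would be negative and the right side nonnegative. Hence $x\ge y$, and $\phi(x)\le\phi(y)$.

**(a)** Let $a=k(1+\rho\alpha)/n$. The hypothesis $\rho\alpha\ge\alpha_0$ says that $k(1/r-\rho\alpha/f)\le a$. Using $\phi(x)\le\phi(y)$ in the first equation of (3), we get

$$
G_a(x^{\rm DA})\le0\le G_a(x^{\mathcal D}).
$$

By (1), $x^{\rm DA}\le x^{\mathcal D}$. By (4), $y^{\rm DA}\le\rho x^{\rm DA}\le\rho x^{\mathcal D}\le y^{\mathcal D}$.

**(b)** Let $b=k(\rho+\alpha)/n$. The hypothesis $\alpha\le\alpha_1$ says that $b\,\phi(y^{\mathcal R})\le\rho k\,\phi(x^{\mathcal R})/r=\lambda y^{\mathcal R}$. Using also $\phi(x^{\mathcal D})\le\phi(y^{\mathcal D})$ in the second equation of (3), we get

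$$
G_b(y^{\mathcal D})\le0\le G_b(y^{\mathcal R}).
$$

By (1), $y^{\mathcal D}\le y^{\mathcal R}$. By (4), $\rho x^{\mathcal D}\le y^{\mathcal D}\le y^{\mathcal R}=\rho x^{\mathcal R}$. $\blacksquare$

## F Proof of Lemma 4

Equations (3)–(5) hold for every $\alpha>0$. Write $(x,y)$ for the pretrained margins and $(x',y')$ for the DA margins. With $\kappa=k/\lambda$, define the positive numbers

$$
A=\frac\kappa ne^{-x},\qquad B=\frac{\alpha\kappa}ne^{-y},\qquad A'=\frac\kappa re^{-x'},\qquad B'=\frac{\alpha\kappa}fe^{-y'}.
$$

Then (3) becomes

$$
x=A+\rho B,\qquad y=\rho A+B,\qquad x'=A'-\rho B',\qquad y'=\rho A'-B'. \tag{6}
$$

**(a)** Put $\delta=x-y=(1-\rho)(A-B)$ and $\delta'=x'-y'=(1-\rho)(A'+B')\ge0$. If $y'\le y$, then $B'\ge B$. Otherwise $A'\ge y'>y\ge B$. In both cases $\delta+\delta'\ge0$, and hence $\delta/n+\delta'/f\ge0$. Using $e^t\ge1+t$,

$$
\frac{xe^x-x'e^{x'}}{\kappa}
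=\frac1n-\frac1r+\rho\alpha\Big(\frac{e^\delta}n+\frac{e^{\delta'}}f\Big)
\ge\frac{n+f}{nf}(\rho\alpha-\alpha_0)\ge0 .
$$

Since $x>0$, this forces $x'\le x$. Then (4) gives $y'\le y$.

**(b)** Pretraining now has $q>p$, so (5) gives $x\le y$, strictly if $\rho<1$. By (2), $\rho\alpha\le\alpha_1\le f/r$. Therefore

$$
\lambda x\le\frac{k(1+\rho\alpha)}ne^{-x}\le\frac kre^{-x}.
$$

Thus $G_{k/r}(x)\le0=G_{k/r}(x^{\mathcal R})$, and $x\le x^{\mathcal R}$.

**(c)** Let $h(t)$ be the unique positive solution of $he^{(1-\rho^2)h}=\kappa e^{-\rho t}/n$. It decreases with $t$. By (6), $x=(1-\rho^2)A+\rho y$, so $A=h(y)$. Hence $y$ is the zero of the strictly increasing function $t-\rho h(t)-\alpha\kappa e^{-t}/n$. Evaluating this function at $y^{\mathcal R}$ shows that $y\le y^{\mathcal R}$ exactly when

$$
\alpha\le\alpha_*:=\frac n\kappa\,e^{y^{\mathcal R}}\big(y^{\mathcal R}-\rho\,h(y^{\mathcal R})\big). \tag{7}
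$$

For the last claim, take $\epsilon=1/2$, $m=r=1$, $\alpha=2$ and $f=3$, with the third forget sample on a separate axis. Then $\rho=4/5$ and $n=4$. Choose $\lambda$ so that $x^{\mathcal R}=5\ln(8/7)>0.667$. This gives $\kappa=x^{\mathcal R}e^{x^{\mathcal R}}<1.31$ and, by (2), $\alpha_1=2=\alpha$.

The other threshold condition of [1, Lemma 10] is equivalent to $\rho W(\alpha\kappa/n)+W(\kappa/n)\le x^{\mathcal R}$. It holds because its left side is below $0.8\cdot0.45+0.3=0.66$.

However, $x<y$ as shown in (b). With $b=k(\rho+\alpha)/n$, Eq. (3) then gives $G_b(y)>0=G_b(y^{\mathcal R})$. Thus $y^{\mathcal D}>y^{\mathcal R}$. $\blacksquare$
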